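# When Steerable Differential Operators Are Limits of Steerable Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Equivariant networks on $\mathbb R^d$ use two kinds of linear layers: convolutions with steerable kernels, and steerable partial differential operators (PDOs). For rotations and reflections, the second kind is a limit of the first, because one can differentiate a narrow Gaussian. Non-compact groups do not preserve Gaussians. We determine, among all reductive groups, exactly how far the approximation still extends. If almost every orbit is closed, then every steerable PDO is a limit of smooth steerable kernels. Otherwise, no nonzero steerable PDO between completely reducible field types is such a limit, even of locally integrable kernels. Our kernels reach accuracy $\varepsilon$ with local mass polynomial in $1/\varepsilon$, and polynomial growth is necessary whenever the semisimple part of the group is non-compact. Finally, for volume-preserving reductive groups with closed generic orbits, we prove that the Fourier transform preserves the vanishing of orbital integrals. This extends a consequence of Harish-Chandra's theory from adjoint representations to all such groups.

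## 1 Introduction

A linear layer that commutes with translations and with a matrix group $G$ can be built in two ways. One can convolve with a steerable kernel (Weiler & Cesa, 2019), or one can apply a steerable PDO. Jenner & Weiler (2022) describe both, for every $G\le \mathrm{GL}(d,\mathbb R)$, by one constraint on distributions.

They also connect the two constructions. If $\psi_n$ are Gaussians of shrinking width, the kernels $P(\partial)\psi_n$ converge to the PDO $P(\partial)$ (their Appendix E.5). This limit underlies Gaussian discretization, which performs best among the three methods they test. The approximating kernels are steerable if $G$ consists of orthogonal matrices.

For non-compact groups this argument is unavailable, and so is averaging over the group. There is also a geometric difficulty. A PDO is concentrated at the origin, while a steerable kernel is spread over entire orbits, which typically run off to infinity. We ask whether steerable kernels can nevertheless converge to steerable PDOs, and we answer this for every reductive group.

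We prove four things:

- **A construction.** If almost every orbit is closed, there is a steerable replacement for the Gaussian. The group need not preserve a quadratic form or even volume.
- **A matching obstruction.** In every other case, all scalar steerable kernels satisfy one common differential equation with constant coefficients. This prevents the approximation of PDOs.
- **A lower bound.** If the semisimple part of $G$ is non-compact, any approximation relies on cancellation, of a size polynomial in the inverse error.
- **Fourier duality.** The construction extends from polynomial symbols to all invariant symbols of polynomial growth.

### 1.1 Related work

**Steerable kernels and PDOs.** Lang & Weiler (2021) solve the kernel constraint for compact groups. Zhdanov et al. (2024) and Garbarz (2026) construct kernels for pseudo-orthogonal and Lorentz groups. Liu & Kileel (2026) compute generators for equivariant polynomial maps, which are the symbols of steerable PDOs. These works describe one of the two solution spaces. Our question is whether one lies in the closure of the other.

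**Orbital integrals.** By duality, approximating the identity operator amounts to recovering $f(0)$ from the integrals of $f$ over generic orbits. The closest earlier results come from this literature. Recovery is classical when $G$ preserves a non-degenerate quadratic form (Gelfand & Shilov, 1964). For adjoint representations, Harish-Chandra (1957; 1964) gives an explicit limit formula and describes the Fourier transforms of orbital integrals. The functional equations of Sato & Shintani (1974) play the same role for certain prehomogeneous spaces. These results are more explicit than ours, but each uses the special structure of its representation. To our knowledge, neither the criterion in Theorem 1 nor the duality in Theorem 5 was known for general representations.

**Methods.** Our dimension count for differential operators is that of Bernstein (1972). Gyoja (1991) studies Fourier transforms of the modules generated by powers of an invariant. Wallach (1993) and Levasseur & Stafford (1995) use the algebra of invariant differential operators to reprove results of Harish-Chandra, and our averaging step is in their spirit. We also use minimal vectors (Kempf & Ness, 1979), a volume bound of Krötz et al. (2016), and negative powers of the norm in the manner of Eskin & Margulis (2004).

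## 2 Steerable PDOs as limits of kernels

We call $G\le\mathrm{GL}(d,\mathbb R)$ *reductive* if it has finite index in a real algebraic group and is closed under transposition. After a change of coordinates, this includes all compact and all connected semisimple matrix groups. We assume throughout that $G$ is reductive.

We write $\mathfrak g$ for its Lie algebra and $G^\circ$ for its identity component. The *semisimple part* $S$ is the connected subgroup with Lie algebra $[\mathfrak g,\mathfrak g]$. It is again reductive.

### 2.1 Kernels and PDOs as distributions

Let $\rho_{\rm in}$ and $\rho_{\rm out}$ be the representations of the input and output fields. They act on $W=\mathbb R^{c_{\rm out}\times c_{\rm in}}$ by $\rho(g)A=\rho_{\rm out}(g)A\rho_{\rm in}(g)^{-1}$. Jenner & Weiler (2022) show that convolution with a $W$-valued distribution $T$ is equivariant if and only if

$$T\circ g=|\det g|^{-1}\rho(g)\,T\qquad\text{for all } g\in G.\tag{1}$$

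We call such a $T$ *steerable*. A *steerable kernel* is a locally integrable solution of (1). A *steerable PDO* is a solution $T=P(\partial)\delta$ with $P$ a matrix of polynomials. For a PDO, (1) reads $P(g^{-T}\xi)=\rho(g)P(\xi)$.

The word *scalar* means that both representations are trivial and one-dimensional. We allow complex scalar kernels when convenient. By a *smooth* kernel we mean a $C^\infty$ function all of whose derivatives have polynomial growth.

Limits and closures are taken in the weak topology of distributions. Thus $\kappa_n\to P(\partial)\delta$ means that $\kappa_n*f\to P(\partial)f$ pointwise for every compactly supported smooth field $f$.

### 2.2 The closed orbit criterion

As in invariant theory, we call $G$ *stable* if the orbit $Gx$ is closed for almost every $x\in\mathbb R^d$. Our main result says that this property decides the question for all PDOs at once.

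**Theorem 1.** *For a reductive group $G$, the following are equivalent.*

- *(a) $G$ is stable.*
- *(b) Some homogeneous $G$-invariant polynomial has a Hessian determinant that is not identically zero.*
- *(c) For all $\rho_{\rm in},\rho_{\rm out}$, every steerable PDO is the limit of a sequence of smooth steerable kernels.*
- *(d) For some completely reducible $\rho_{\rm in},\rho_{\rm out}$, some nonzero steerable PDO lies in the closure of the steerable kernels.*

Condition (b) asks for an analogue of the Laplacian, whose symbol $|\xi|^2$ has an invertible Hessian. The analogue may have any order.

When the conditions fail, there is a concrete reason.

**Theorem 2.** *If $G$ is not stable, there is a nonzero polynomial $q$ such that $q(\partial)\kappa=0$ for every scalar steerable kernel $\kappa$.*

Every scalar steerable convolution then erases all inputs $q(\partial)f$ with $f$ a test function. The identity operator does not, so it cannot be approximated. Both theorems are proved in Appendix C.

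### 2.3 Examples

**Lorentz groups.** Suppose $G$ preserves a non-degenerate quadratic form $Q$. The Fresnel kernels $\varepsilon^{-d}e^{iQ(x)/\varepsilon^2}$ are steerable and converge to a nonzero multiple of $\delta$. This is the classical case.

**Anisotropic scaling.** The group of matrices $\operatorname{diag}(t,t^{-2})$, $t>0$, is stable. It preserves neither volume nor a nonzero quadratic form. The inverse Fourier transform of $e^{i\xi_1^2\xi_2}$ is the steerable kernel

$$u(x)=\frac{\cos(x_1\sqrt{-x_2})}{2\pi\sqrt{-x_2}}\;\mathbf 1_{x_2<0},$$

and $\varepsilon^{-d}u(x/\varepsilon)\to\delta$. Our general construction follows this pattern.

**Forms of higher degree.** For $n\ge3$, the action of $\mathrm{SL}(n,\mathbb R)$ on forms of a fixed degree at least three is stable. It has no invariant quadratic form and is neither adjoint nor prehomogeneous. Theorem 1 applies to it.

**Rotations with dilations.** Here no nonzero orbit is closed. The only candidate for a scalar kernel is a multiple of $|x|^{-d}$, which is not locally integrable.

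**Two vectors and a covector.** Let $\mathrm{SL}(3,\mathbb R)$ act on $\mathbb R^9$ by $(x,y,z)\mapsto(gx,gy,g^{-T}z)$. The scalar kernels are the locally integrable functions of $x\cdot z$ and $y\cdot z$, so there are many. All of them are annihilated by $\partial_{x_1}\partial_{y_2}-\partial_{x_2}\partial_{y_1}$. Steerable PDOs such as $\partial_x\cdot\partial_z$ are therefore out of reach.

## 3 Steerable replacements for the Gaussian

We measure errors with the norms

$$\|\varphi\|_\ell=\max_{|\alpha|\le\ell}\ \sup_x\ (1+|x|)^\ell|\partial^\alpha\varphi(x)|,$$

and we normalize the Fourier transform so that $\hat\delta=1$.

### 3.1 The construction

**Theorem 3.** *If $G$ is stable, there are constants $C,\ell$ and real smooth scalar steerable kernels $\psi_1,\psi_2,\dots$ such that, for all Schwartz functions $\varphi$,*

$$|\langle\psi_n,\varphi\rangle-\varphi(0)|\le \frac Cn\|\varphi\|_\ell
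\qquad\text{and}\qquad \sup_{|x|\le1}|\psi_n(x)|\le Cn^C .$$

The proof is in Appendix B, and we outline it here. Take a polynomial $p$ as in Theorem 1(b) and define $u$ by $\hat u=e^{ip}$. This distribution is steerable and its rescalings converge to $\delta$. The difficulty is that nothing forces $u$ to be a function.

We first find an invariant polynomial $q$ such that $q^2u$ is a continuous function, smooth away from $q=0$. This function is easy to approximate by smooth steerable kernels.

Multiplying by $q^2$ seems to discard the singular part of $u$. The Hessian condition guarantees that no information is lost: we have $u=L(q^2u)$ for a differential operator $L$ with polynomial coefficients. Unlike a kernel, $L$ lies in a finite-dimensional representation of $G$, so it can be projected onto the invariants. Applying this invariant operator to the approximations of $q^2u$ gives approximations of $u$.

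### 3.2 A lower bound on cancellation

The Dirac sequences of Jenner & Weiler (2022) are nonnegative and have mass one. If $G$ is non-compact, a nonzero scalar steerable kernel cannot even be integrable. Indeed, $\mathfrak g$ then contains a symmetric matrix $X$ with a positive eigenvalue, and $e^{tX}x\to\infty$ for almost every $x$. By Poincaré recurrence, the invariant measure $|\kappa|\,dx$ cannot be finite.

If $S$ is non-compact, the mass must also blow up locally.

**Theorem 4.** *Suppose $S$ is non-compact. There are $a,C>0$ such that every scalar steerable kernel satisfies*

$$\int_{|x|\le r}|\kappa|\le Cr^a\int_{|x|\le1}|\kappa|\qquad(0<r\le1).\tag{2}$$

*Consequently, for each $\ell\ge1$ there is $c>0$ with the following property. If $0<\varepsilon<c$ and $|\langle\kappa,\varphi\rangle-\varphi(0)|\le\varepsilon\|\varphi\|_\ell$ for all test functions $\varphi$, then $\int_{|x|\le1}|\kappa|\ge c\,\varepsilon^{-a/\ell}$.*

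For these groups, the polynomial growth in Theorem 3 is optimal up to the value of the exponent. Appendix D contains the proof.

## 4 Fourier duality beyond polynomials

Jenner & Weiler (2022) explain the resemblance between the kernel and PDO constraints through the Fourier transform. For stable groups, this relation between constraints becomes an approximation theorem.

**Theorem 5.** *Let $G$ be stable.*

- *(a) Let $\hat u$ be a $G$-invariant Borel function of polynomial growth. Then $u$ lies in the weak closure, among tempered distributions, of the smooth scalar steerable kernels.*
- *(b) Suppose also that $|\det g|=1$ on $G$. Then a Schwartz function has integral zero over almost every orbit if and only if its Fourier transform does.*

In (b), each orbit carries its invariant measure. Part (a) covers, for example, the propagator with symbol $e^{itp}$ for every real invariant $p$. We prove the theorem in Appendix E.

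One cannot go further and approximate all steerable distributions. Let $\mathrm{SL}(2,\mathbb R)$ act on $\mathbb R^4$ by $(x,y)\mapsto(gx,g^{-T}y)$. This action is stable. Its scalar kernels are functions of $x\cdot y$, so all their limits are symmetric in $x$ and $y$. The steerable distribution $\delta(y)$ is not symmetric.

## 5 Conclusion

For reductive groups, the approximation of steerable PDOs by steerable kernels extends exactly to the actions with closed generic orbits. In those cases, PDOs add nothing to the closure of the kernels. In all other cases, every nonzero PDO between completely reducible field types lies outside that closure.

The criterion does not carry over to non-reductive groups. The Galilean boosts $(t,x)\mapsto(t,x+vt)$ have only closed orbits, yet $\partial_x$ annihilates all their scalar kernels. We leave open the classification for such groups and the best exponents in Theorems 3 and 4. Our results concern the continuum, and we make no claim about discretizing the kernels.

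**Reproducibility statement.** No result depends on experiments or computer calculation.

## References

- I. N. Bernstein. The analytic continuation of generalized functions with respect to a parameter. *Funct. Anal. Appl.* 6, 1972.
- D. Birkes. Orbits of linear algebraic groups. *Ann. of Math.* 93, 1971.
- A. Borel and Harish-Chandra. Arithmetic subgroups of algebraic groups. *Ann. of Math.* 75, 1962.
- C. Chevalley. *Théorie des groupes de Lie III*. Hermann, 1955.
- A. Eskin and G. Margulis. Recurrence properties of random walks on finite volume homogeneous manifolds. In *Random Walks and Geometry*, 2004.
- A. Garbarz. Bases of steerable kernels for equivariant CNNs: from 2D rotations to the Lorentz group. arXiv:2603.12459, 2026.
- I. M. Gelfand and G. E. Shilov. *Generalized Functions, Vol. 1*. Academic Press, 1964.
- A. Gyoja. Theory of prehomogeneous vector spaces without regularity condition. *Publ. RIMS* 27, 1991.
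- Harish-Chandra. Fourier transforms on a semisimple Lie algebra I, II. *Amer. J. Math.* 79, 1957.
- Harish-Chandra. Some results on an invariant integral on a semisimple Lie algebra. *Ann. of Math.* 80, 1964.
- E. Jenner and M. Weiler. Steerable partial differential operators for equivariant neural networks. *ICLR*, 2022. arXiv:2106.10163.
- G. Kempf and L. Ness. The length of vectors in representation spaces. *Lecture Notes in Math.* 732, 1979.
- B. Krötz, E. Sayag and H. Schlichtkrull. Vanishing at infinity on homogeneous spaces of reductive type. *Compos. Math.* 152, 2016.
- L. Lang and M. Weiler. A Wigner–Eckart theorem for group equivariant convolution kernels. *ICLR*, 2021.
- T. Levasseur and J. T. Stafford. Invariant differential operators and an homomorphism of Harish-Chandra. *J. Amer. Math. Soc.* 8, 1995.
- M. L. Liu and J. Kileel. Equivariant modeling with polynomial features via minimal homogeneous generators. arXiv:2611.24896, 2026.
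- V. L. Popov and E. B. Vinberg. Invariant theory. In *Algebraic Geometry IV*, Springer, 1994.
- M. Sato and T. Shintani. On zeta functions associated with prehomogeneous vector spaces. *Ann. of Math.* 100, 1974.
- L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.
- N. Wallach. Invariant differential operators on a reductive Lie algebra and Weyl group representations. *J. Amer. Math. Soc.* 6, 1993.
- M. Weiler and G. Cesa. General E(2)-equivariant steerable CNNs. *NeurIPS*, 2019.
- Y. Yomdin and G. Comte. *Tame Geometry with Application in Smooth Analysis*. Springer, 2004.
- M. Zhdanov, D. Ruhe, M. Weiler, A. Lucic, J. Brandstetter and P. Forré. Clifford-steerable convolutional neural networks. *ICML*, 2024.

# Supplementary material

## A Background on invariants

### A.1 Standard facts

The group $G$ is semialgebraic and has finitely many components. Its Zariski closure $\mathbf G\le\mathrm{GL}(d,\mathbb C)$ is a complex reductive group with Lie algebra $\mathfrak g\otimes\mathbb C$. Let $k$ be the codimension of the orbits of largest dimension.

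Facts (F1)–(F3) below are in Popov & Vinberg (1994). Fact (F4) is due to Borel & Harish-Chandra (1962) and Birkes (1971).

- **(F1)** Rational representations of $\mathbf G$ are completely reducible. The invariant polynomials are generated by finitely many real homogeneous ones. Given two disjoint invariant algebraic subsets of $\mathbb C^d$, some invariant equals $0$ on the first and $1$ on the second.
- **(F2)** (Rosenlicht) The field of rational invariants has transcendence degree $k$.
- **(F3)** (Matsushima) If $\mathbf Gx$ is closed, the stabilizer $\mathbf G_x$ is reductive.
- **(F4)** For real $x$, the set $\mathbf Gx\cap\mathbb R^d$ is a finite union of $G$-orbits. The orbit $Gx$ is closed if and only if $\mathbf Gx$ is.

For a vector $v$ in a rational representation, let $v^\natural$ be its equivariant projection onto the fixed vectors. We will use that

$$v^\natural=\sum_i c_i\,g_iv\quad\text{for finitely many } g_i\in G \text{ and scalars with } \sum_ic_i=1.\tag{3}$$

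To see this, note that the vectors $gv-v$ span a subrepresentation of $\operatorname{span}(Gv)$ with trivial quotient. It contains every nontrivial isotypic component, and hence it contains $v-v^\natural$.

### A.2 Algebraic forms of stability

The first lemma is well known.

**Lemma 6.** *$G$ is stable if and only if every nonzero invariant ideal of $\mathbb C[x]$ contains a nonzero invariant polynomial. If $G$ is stable, all orbits in $\{h_0\ne0\}$ are closed for some nonzero invariant $h_0$. If it is not, almost every $x\in\mathbb R^d$ has a non-closed orbit.*

*Proof.* Suppose some closed orbit avoids the zero set of an invariant ideal. By (F1) and the Nullstellensatz, the ideal contains a nonzero invariant. So if a nonzero invariant ideal contains none, all closed orbits lie in its zero set, whose real points form a null set.

Otherwise, the ideal of the points with non-maximal orbit dimension contains an invariant $h_0\ne0$. The boundary of an orbit consists of orbits of smaller dimension with the same value of $h_0$. Hence the orbits in $\{h_0\neq 0\}$ are closed. In both cases (F4) transfers the statement to real orbits. ∎

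Multiplying an invariant in an ideal by its complex conjugate, we may always take it to be real and nonnegative on $\mathbb R^d$.

**Lemma 7.** *Let $G$ be stable, and let $p_1,\dots,p_N$ be nonconstant real homogeneous generators of the invariants. There is a real homogeneous invariant $p$ of degree $m>\max_i\deg p_i$ with $\det\operatorname{Hess}p\not\equiv0$.*

*Proof.* Lemma 6, applied to the ideal $(x_1,\dots,x_d)$, gives $N\ge1$. Applied to ideals of denominators, it shows that every rational invariant is a quotient of polynomial ones. By (F2), the gradients $\nabla p_i(x)$ therefore span $(\mathfrak gx)^\perp$ for generic $x$.

Choose a real $x$ with this property, with closed orbit, and with all $p_i(x)\ne0$. These conditions are $G$-invariant, so we may take $x$ to have minimal norm on its orbit. Then $x\perp\mathfrak gx$.

Let $f_i$ be powers of the $p_i$ of one common degree $e$. Their gradients at $x$ also span $(\mathfrak gx)^\perp$. So some linear combination $f$ has $\nabla f(x)=x$. Euler's identity gives $f(x)=|x|^2/e>0$.

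For $X\in\mathfrak g$ we have $\langle\nabla f(y),Xy\rangle=0$ for all $y$. Differentiating at $x$ in the direction $Yx$, with $Y\in\mathfrak g$, gives

$$\operatorname{Hess}f(x)(Xx,Yx)=-\langle X^Tx,Yx\rangle .$$

For $X=Y^T$ this equals $-|Yx|^2$. So $\operatorname{Hess}f(x)$ is non-degenerate on $\mathfrak gx$.

Let $B=\operatorname{Hess}(f^2)(x)$. On $\mathfrak gx$ it equals $2f(x)\operatorname{Hess}f(x)$. By homogeneity, $B(x,\cdot)=2(2e-1)f(x)\langle x,\cdot\rangle$. Hence $B$ is non-degenerate on $E=\mathfrak gx\oplus\mathbb Rx$.

The invariants $h_i=f_i-f_i(x)f/f(x)$ vanish at $x$, so their gradients at $x$ are orthogonal to $E$. Together with $x$, these gradients span $(\mathfrak gx)^\perp$. They therefore span $E^\perp$. Put

$$p=f^2+\lambda\sum_ih_i^2 .$$

Its Hessian at $x$ is $B+\lambda B'$, where $B'$ is positive semidefinite with kernel $E$. The determinant is a polynomial in $\lambda$ with leading coefficient $\det(B|_E)\det(B'|_{E^\perp})\ne0$. Any large $\lambda$ works, and $m=2e$. ∎

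**Lemma 8.** *If $G$ is not stable, there is a polynomial $q\ne0$ with $q(\partial)b=0$ for every invariant polynomial $b$. Moreover, every invariant polynomial has zero Hessian determinant.*

*Proof.* Take $q\ne0$ in an invariant ideal without nonzero invariants. By (3), $(rq)^\natural=0$ for every polynomial $r$.

The pairing $(a,b)=(a(\partial)b)(0)$ satisfies $(a,b\circ g)=(a\circ g^T,b)$. Since $G=G^T$, equation (3) gives $(a,b)=(a^\natural,b)$ for invariant $b$. Thus $(rq,b)=0$ for all $r$. This says that all Taylor coefficients of $q(\partial)b$ vanish.

Let $q_e$ be the top homogeneous part of $q$, of degree $e$, and let $b\ne0$ be invariant. The expression $b^{e-n}q(\partial)b^n$ is polynomial in $n$, and its coefficient of $n^e$ is $q_e(\nabla b)$. It vanishes for all $n\in\mathbb N$, so $q_e(\nabla b)=0$. The components of $\nabla b$ are algebraically dependent, so their Jacobian determinant vanishes. ∎

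## B Proof of the construction

### B.1 Approximating a distribution by kernels

Let $\mathcal A$ be the algebra of differential operators with complex polynomial coefficients. Let $\mathcal A_j$ be the span of the $x^\alpha\partial^\beta$ with $|\alpha|+|\beta|\le j$.

The group acts on distributions by $\langle g\cdot u,\varphi\rangle=\langle u,\varphi\circ g\rangle$. The fixed points are exactly the scalar steerable distributions. Conjugation makes each $\mathcal A_j$ a rational representation, and $g\cdot(Lu)=(g\cdot L)(g\cdot u)$.

Call a tempered distribution $u$ *admissible* if

1. $\dim\mathcal A_ju=O(j^d)$, and
2. $u\in\mathcal A\,qu$ for every nonzero polynomial $q$.

**Proposition 9.** *Let $G$ be stable and let $u$ be scalar, steerable and admissible. There are constants $C,\ell$ and smooth steerable kernels $\kappa_n$ with*

$$|\langle u-\kappa_n,\varphi\rangle|\le\frac Cn\|\varphi\|_\ell,\qquad|\kappa_n(x)|\le Cn^C(1+|x|)^C.$$

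*Proof.* We may assume $u\ne0$. Let $B^j$ be the space of $C^j$ functions whose derivatives up to order $j$ have polynomial growth.

*Step 1: a polynomial removes the singularities.* Suppose $r$ elements of $\mathcal A_{j_0}u$ are linearly independent over $\mathbb C[x]$. Then $\dim\mathcal A_{j+j_0}u\ge r\binom{j+d}{d}$ for all $j$. Condition 1 therefore bounds $r$, independently of $j_0$.

Condition 2 gives $qu\ne0$ for all $q\neq0$. So there is a maximal independent family $u_1=u,u_2,\dots,u_r$ in $\mathcal Au$. Put $F=\sum_i\mathbb C[x]u_i$. By maximality, there is a polynomial $q_0\ne0$ with $q_0\partial_lu_i\in F$ for all $i,l$. The product rule gives

$$\partial_l\,(q_0^{j+1}F)\subset q_0^jF\qquad(j\ge0).\tag{4}$$

Let $H^t_{\rm pol}$ consist of the distributions $v$ such that $(1+|x|^2)^{-w}v$ lies in the Sobolev space $H^t$ for some $w$. It is closed under multiplication by polynomials. The $u_i$ are tempered, so $F\subset H^{-s}_{\rm pol}$ for some $s$.

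If $v$ and its first derivatives lie in $H^t_{\rm pol}$, then $v\in H^{t+1}_{\rm pol}$. Induction with (4) gives $q_0^jF\subset H^{j-s}_{\rm pol}$. By Sobolev embedding, for each $j$ there is an $M$ with $q_0^Mu\in B^j$.

*Step 2: the polynomial can be chosen invariant.* Each set $I_j=\{q:qu\in B^j\}$ is an invariant ideal. So is $\bigcap_j\sqrt{I_j}$, which contains $q_0$. By Lemma 6, this intersection contains a real invariant $q\ne0$. Replacing $q$ by a power, we may assume $qu\in B^0$.

*Step 3: cutting off.* Choose a $C^\infty$ function $\chi:\mathbb R\to[0,1]$ that is $0$ on $[-1,1]$ and $1$ outside $[-2,2]$. The distributions

$$v=q^2u,\qquad v_n=\chi(nq)\,q^2u$$

are steerable continuous functions, and $|v-v_n|\le\frac2n|qu|$ pointwise.

Given $j$, choose $M\ge2$ with $q^Mu\in B^j$ and write $v_n=\big(\chi(nq)q^{2-M}\big)\,q^Mu$. This shows that $v_n\in B^j$, so $v_n$ is a smooth kernel. It also bounds the derivatives of $v_n$ up to order $j$ by a polynomial in $n$ and $|x|$.

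*Step 4: recovering $u$.* By condition 2, $Lv=u$ for some $L\in\mathcal A$. Since $u$ and $v$ are fixed by $G$, also $(g\cdot L)v=u$ for all $g$. By (3), $L^\natural v=u$.

The kernels $\kappa_n=L^\natural v_n$ are smooth and steerable. For the first estimate, move $L^\natural$ onto $\varphi$ in $\langle L^\natural(v-v_n),\varphi\rangle$ and use $|v-v_n|\le\frac2n|qu|$. The second follows from the derivative bounds in Step 3. ∎

### B.2 Proof of Theorem 3

Take $p$ of degree $m\ge2$ from Lemma 7 and define $u$ by $\hat u=e^{ip}$. Since $\widehat{g\cdot u}(\xi)=\hat u(g^T\xi)$, the distribution $u$ is steerable.

The Fourier transform exchanges $x_l$ and $\partial_l$ up to constants, so we can check admissibility on $e^{ip}$. Every element of $\mathcal A_je^{ip}$ is $e^{ip}$ times a polynomial of degree at most $mj$. This gives condition 1.

For condition 2, let $q\ne0$ have degree $e$ and top homogeneous part $q_e$. Then

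$$q(\partial)e^{ip}=r\,e^{ip},\qquad r=q_e(i\nabla p)+\text{terms of degree less than }e(m-1).\tag{5}$$

The components of $\nabla p$ are algebraically independent, because the Hessian determinant is nonzero. Hence $r\ne0$. The operator $\partial_l-i(\partial_lp)$ sends $re^{ip}$ to $(\partial_lr)e^{ip}$. A suitable product of these operators therefore sends $re^{ip}$ to a nonzero multiple of $e^{ip}$.

So Proposition 9 gives kernels $\kappa_n$ approximating $u$. Write $T^\varepsilon(x)=\varepsilon^{-d}T(x/\varepsilon)$, an operation that preserves steerability. We have $\widehat{u^\varepsilon}=e^{i\varepsilon^mp}$ and $|e^{i\varepsilon^mp}-1|\le\varepsilon^m|p|$. After increasing $\ell$, we obtain for $\varepsilon\le1$ and all $n'$

$$|\langle u^\varepsilon-\delta,\varphi\rangle|\le C\varepsilon^m\|\varphi\|_\ell,\qquad
|\langle u^\varepsilon-\kappa_{n'}^\varepsilon,\varphi\rangle|\le \frac{C\varepsilon^{-\ell}}{n'}\|\varphi\|_\ell .$$

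Set $\psi_n=\operatorname{Re}\kappa_{n'}^\varepsilon$ with $\varepsilon=1/n$ and $n'=n^{\ell+1}$. The error bound follows from this display. The size bound follows from the second estimate in Proposition 9. ∎

## C Proof of the obstruction

### C.1 Slicing a kernel along orbits

Let $\kappa$ be a scalar steerable kernel and let $H$ be $S$ or $G^\circ$. Suppose $\pi:\Omega\to\mathbb R^k$ is an $H$-invariant submersion on an $H$-invariant open set of full measure. Its fibers carry smooth measures $\mu_c$ with

$$\int f\,dx=\int\Big(\int f\,d\mu_c\Big)\,dc .$$

Elements of $H$ rescale each $\mu_c$ by the same factor as Lebesgue measure. For almost every $c$,

$$\kappa\mu_c\text{ is an } H\text{-invariant measure with finite variation on bounded subsets of }\mathbb R^d.\tag{6}$$

Indeed, Fubini's theorem gives finiteness on countably many balls and invariance under a countable dense subgroup. Invariance under $H$ follows by continuity.

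### C.2 Orbits with locally finite volume

The key inequality in the next proof is the volume bound of Krötz et al. (2016). We include an argument for it in our setting.

**Lemma 10.** *Suppose the form $\operatorname{tr}(XY)$ is non-degenerate on the stabilizer algebra $\mathfrak g_x$. If $O=G^\circ x$ carries a nonzero positive invariant measure $\mu$ that is finite on bounded sets, then $O$ is closed.*

*Proof.* Write $H=G^\circ$, a unimodular group. For $y\in O$, the trace form normalizes a Haar measure $\nu_y$ on the stabilizer $H_y$. Conjugation by $g$ carries $\nu_y$ to $\nu_{gy}$. For a suitable Haar measure on $H$, Weil's formula

$$\int_Hf(g)\,dg=\int_O\int_{H_y}f(gh)\,d\nu_y(h)\,d\mu(gy)$$

holds at $y=x$. By right invariance of $dg$, it then holds at every $y\in O$. Taking $f$ to be the indicator of a compact neighborhood $U$ of the identity gives

$$\operatorname{vol}(U)\le\mu(Uy)\;\nu_y(H_y\cap U^{-1}U).$$

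Let $X_1,\dots,X_e$ be a basis of $\mathfrak g_y$ that is orthonormal for the Frobenius product. The matrix $\big(\operatorname{tr}(X_iX_j)\big)$ has operator norm at most one, because transposition is an isometry. So on $U^{-1}U$, the measure $\nu_y$ is at most a constant times $e$-dimensional Hausdorff measure, uniformly in $y$.

The sets $H_y$ form a semialgebraic family of dimension $e$. Inside a fixed ball, the members of such a family have uniformly bounded $e$-dimensional measure (Yomdin & Comte, 2004, Chapter 5). Hence $\mu(Uy)\ge c>0$ for all $y\in O$.

If $O$ is not closed, some sequence $y_n\in O$ converges to a point outside $O$. It leaves every compact subset of $O$, so along a subsequence the sets $Uy_n$ are disjoint. Their union is bounded and has infinite measure, a contradiction. ∎

### C.3 Proof of Theorem 2

Let $\kappa$ be a scalar steerable kernel. The Zariski closure $\mathbf S$ of $S$ is connected and has no nontrivial characters. In particular $S$ preserves volume.

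*Case 1: $S$ is not stable.* Take $q$ from Lemma 8, applied to $S$. In this case, invariants and the number $k$ refer to $S$.

By unique factorization and the absence of characters, rational invariants are quotients of polynomial invariants. So (F2) gives algebraically independent real invariant polynomials $\pi=(\pi_1,\dots,\pi_k)$ over which every invariant is algebraic. If $k=0$, then $\pi$ is the map to a point.

We have $q(\partial)(\phi\circ\pi)=0$ for every polynomial $\phi$. At each point, this expression depends only on a finite jet of $\phi$. It therefore vanishes for every $C^\infty$ function $\phi$. Letting $\phi$ tend to the point mass at a regular value $c$ gives $q(\partial)\mu_c=0$. By locality,

$$q(\partial)(\mu_c|_Y)=0\quad\text{for each connected component } Y\text{ of }\pi^{-1}(c).\tag{7}$$

We claim that for almost every $c$, each $Y$ is a single $S$-orbit up to a null set. Let $Z\subset\mathbb C^d$ be the set of points whose orbit has dimension below $d-k$.

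An irreducible component of $Z$ of codimension one is $\mathbf S$-invariant. It is thus the zero set of an invariant $h\ne0$. There is a relation $\sum_ja_j(\pi)h^j=0$ with polynomials $a_j$ and $a_0\ne0$. So this component misses $\pi^{-1}(c)$ whenever $a_0(c)\ne0$.

The real points of the remaining components have dimension at most $d-2$. They meet almost every fiber in codimension at least two. Hence $Y\setminus Z$ is connected and has full measure in $Y$. Every orbit in it is open, so it is a single orbit. This proves the claim.

An invariant measure on an orbit is unique up to a factor. By (6), $\kappa\mu_c|_Y$ is a constant multiple of $\mu_c|_Y$ for almost every $c$. Integrating (7) over $c$ gives $q(\partial)\kappa=0$.

*Case 2: $S$ is stable.* We show that $\kappa=0$, so that $q=1$ works.

For almost every $x$, the group $\mathbf S_x$ is reductive by (F3) and (F4). Since $\mathbf G^\circ/\mathbf S$ is a torus, the unipotent radical of $\mathbf G_x$ lies in $\mathbf S_x$. It is therefore trivial. So $\mathfrak g_x\otimes\mathbb C$ is the complexified Lie algebra of a compact matrix group. The trace form is definite on that compact Lie algebra, and hence non-degenerate on $\mathfrak g_x$.

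Since $G$ is not stable, Lemma 6 shows that $G^\circ x$ is non-closed for almost every $x$.

By (F2), $k$ real rational invariants of $G$ define a submersion $\pi$ on an invariant Zariski open set where all orbits have dimension $d-k$. The components of its fibers are $G^\circ$-orbits.

Suppose $\kappa\ne0$. Then some measure $|\kappa|\mu_c$ satisfies (6) and gives positive mass to a non-closed orbit whose stabilizer has a non-degenerate trace form. This contradicts Lemma 10. ∎

### C.4 From one PDO to the identity

**Lemma 11.** *If condition (d) of Theorem 1 holds, then $\delta$ lies in the closure of the scalar steerable kernels.*

*Proof.* Let $P(\partial)\delta$ be the PDO in (d), and let $m=\deg P$. Let $G$ act on $E=\operatorname{Sym}^m\mathbb R^d$ by $(g^{-T})^{\otimes m}$. The top homogeneous part of $P$ is $\xi\mapsto A(\xi^{\otimes m})$ for a nonzero equivariant linear map $A:E\to W$.

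In characteristic zero, tensor products of completely reducible finite-dimensional representations are completely reducible (Chevalley, 1955). So both $E$ and $W$ are completely reducible. Hence there is an equivariant $B:W\to E$ such that $BA$ is a nonzero projection.

Define $R(x)w=\langle x^{\otimes m},Bw\rangle$. Then $R(gx)\rho(g)=R(x)$. So the continuous map $T\mapsto RT$ sends steerable kernels to scalar steerable kernels.

For $|\beta|\le|\alpha|=m$, the distribution $x^\alpha\partial^\beta\delta$ equals $(-1)^m\alpha!\,\delta$ if $\beta=\alpha$ and is zero otherwise. In the standard orthonormal basis of $E$, the coordinates of $x^{\otimes m}$ are $\sqrt{m!/\alpha!}\,x^\alpha$. Therefore

$$R\,P(\partial)\delta=(-1)^m\,m!\,\operatorname{tr}(BA)\,\delta ,$$

and $\operatorname{tr}(BA)>0$. ∎

**Proof of Theorem 1.** Lemmas 7 and 8 show that (a) and (b) are equivalent.

Assume (a), and take $\psi_n$ from Theorem 3. For a steerable PDO $P(\partial)$, convolution with $P(\partial)\psi_n$ is a composition of two equivariant maps. These kernels are thus steerable, and they converge to $P(\partial)\delta$. This proves (c).

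Applying (c) to the identity operator gives (d).

Finally, assume (d). If $G$ were not stable, Lemma 11 and Theorem 2 would give $q(\partial)\delta=0$ for some $q\ne0$. This is impossible, so (a) holds. ∎

## D Proof of the lower bound

Let $X_1,\dots,X_e$ be a basis of the symmetric matrices in $[\mathfrak g,\mathfrak g]$. Since $S$ is non-compact, $e\ge1$. Write $x=y+z$, where $y$ lies in the common kernel of the $X_i$ and $z$ in its orthogonal complement. Viewed as vector fields, the $X_i$ act only on $z$. Put $\Lambda=\sum_iX_i^2$, a second order operator, and $w=\log|z|$. Then

$$X_iw=\frac{\langle z,X_iz\rangle}{|z|^2},\qquad
X_i^2w=2\,\frac{|X_iz|^2|z|^2-\langle z,X_iz\rangle^2}{|z|^4}\ge0 .$$

If $\Lambda w$ vanished at some $z\ne0$, then $z$ would be a common eigenvector of the $X_i$. These matrices generate an ideal of $[\mathfrak g,\mathfrak g]$. That ideal is semisimple, so it acts by zero on any invariant line. This would put $z$ in the common kernel, which is impossible. By homogeneity and compactness of the sphere, there are $c_1,c_2>0$ with

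$$\Lambda w\ge c_1,\qquad\sum_i(X_iw)^2\le c_2\qquad(z\neq0).$$

Let $a=c_1/(2c_2)$. For $0<\tau\le1$, consider the $C^\infty$ function

$$F_\tau=(|z|^2+\tau^2)^{-a/2}=\theta(w),\qquad\theta(t)=(e^{2t}+\tau^2)^{-a/2}.$$

We have $\theta'<0$ and $\theta''/\theta'=2-(a+2)e^{2t}/(e^{2t}+\tau^2)\ge-a$. Hence $\theta''\le a|\theta'|$, and

$$\Lambda F_\tau=\theta'(w)\Lambda w+\theta''(w)\sum_i(X_iw)^2\le-\frac{c_1}2|\theta'(w)| .$$

Choose a cutoff $\eta(x)=\eta_0(y)\eta_1(z)\ge0$ supported in the unit ball, with both factors equal to $1$ near zero. The function $\Lambda(\eta F_\tau)-\eta\Lambda F_\tau$ is supported away from $z=0$, so it is bounded uniformly in $\tau$. The measure $\mu=|\kappa|\,dx$ is invariant, so $\int\Lambda(\eta F_\tau)\,d\mu=0$. Therefore

$$\int\eta\,|\theta'(w)|\,d\mu\le C\,\mu(|x|\le1).$$

As $\tau\to0$, the function $|\theta'(w)|$ increases to $a|z|^{-a}\ge a|x|^{-a}$ outside the null set $z=0$. Monotone convergence proves (2) for small $r$. For the remaining $r\le1$ it suffices to increase $C$.

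For the second claim of Theorem 4, fix a test function $\varphi_0$ supported in the unit ball with $|\varphi_0|\le1=\varphi_0(0)$. Then $\|\varphi_0(\cdot/r)\|_\ell\le C_\ell r^{-\ell}$ for $r\le1$. With $r=(2C_\ell\varepsilon)^{1/\ell}$, the hypothesis gives $\int_{|x|\le r}|\kappa|\ge\frac12$. Now apply (2). ∎

## E Proof of the Fourier duality

Let $G$ be stable. Take the generators $\pi=(p_1,\dots,p_N)$ and the polynomial $p$ of degree $m$ from Lemma 7. Invariant polynomials need not separate real orbits, so we first split $\mathbb R^d$ into pieces on which they do.

### E.1 Separating real orbits

Let $\Omega=\{x\in\mathbb R^d:h_0(x)\ne0\}$, with $h_0$ from Lemma 6. By (F1) and (F4), each fiber of $\pi$ in $\Omega$ is a finite union of $G$-orbits.

A semialgebraic equivalence relation has a semialgebraic set of representatives (van den Dries, 1998, Chapter 6). Let $\Sigma\subset\Omega$ be one for the orbits. The fibers of $\pi|_\Sigma$ are finite and form a semialgebraic family, so their sizes are bounded.

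Let $\Sigma_j$ consist of the points that come $j$-th in their fiber in lexicographic order, and put $\Omega_j=G\Sigma_j$. These finitely many invariant semialgebraic sets partition $\Omega$. On each of them, every invariant Borel function is a Borel function of $\pi$.

The boundaries of the $\Omega_j$ are invariant and have dimension below $d$. By Lemma 6, some nonzero invariant $h\ge0$ vanishes on all of them. Then $\Theta_j=\Omega_j\cap\{h>0\}$ is a union of components of $\{h>0\}$, and the $\Theta_j$ cover almost all of $\mathbb R^d$.

### E.2 More admissible distributions

We use the following theorem of Bernstein (1972). There are a nonzero polynomial $\beta(\lambda)$ and an operator $Q(\lambda)\in\mathcal A[\lambda]$ with

$$Q(\lambda)h^{\lambda+1}=\beta(\lambda)h^\lambda .\tag{8}$$

If $\Theta$ is a union of components of $\{h>0\}$, then $\mathbf 1_\Theta h^\lambda$ continues from $\operatorname{Re}\lambda>0$ to a meromorphic family of tempered distributions. Its poles lie among the integer translates of the roots of $\beta$.

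Fix $s>0$ outside these translates. For $c\in\mathbb R^N$, put $\theta=p+c\cdot\pi$ and define $u_{j,c}$ by

$$\hat u_{j,c}=\mathbf 1_{\Theta_j}h^se^{i\theta}.$$

This distribution is steerable. We claim that it is admissible.

Consider the formal $\mathcal A$-module $\mathbb C[\xi,1/h]\,b$, where $b=h^se^{i\theta}$. The formal rules for multiplying and differentiating $\mathbf 1_{\Theta_j}h^\lambda$ hold for large $\operatorname{Re}\lambda$, and they persist under continuation. So there is an $\mathcal A$-linear map from this module to tempered distributions that sends $b$ to $\hat u_{j,c}$. It suffices to check the Fourier transforms of conditions 1 and 2 for $b$.

Every element of $\mathcal A_nb$ has the form $rh^{-n}b$ with $r$ a polynomial of degree $O(n)$. This gives condition 1.

The logarithmic gradient of $b$ is $i\nabla p$ plus rational functions of degree below $m-1$, since $\deg p_i<m$. As in (5), $q(\partial)b\ne0$ for every polynomial $q\ne0$. Multiplying by a power of $h$ gives $rb$ with $r$ a nonzero polynomial. Next,

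$$\big(h\partial_l-(s+n)(\partial_lh)-ih(\partial_l\theta)\big)(rh^nb)=(\partial_lr)\,h^{n+1}b .$$

Repeating this step, we reach a nonzero multiple of $h^nb$ for some $n$. Finally, the operators $e^{i\theta}Q(\lambda)e^{-i\theta}$ belong to $\mathcal A$. By (8) and the choice of $s$, they lead from $h^nb$ back to a nonzero multiple of $b$. This gives condition 2.

### E.3 Proof of Theorem 5

(a) Let $f$ be a Schwartz function annihilated by every smooth scalar steerable kernel. By the Hahn–Banach theorem, it suffices to show $\langle u,f\rangle=0$. Put $\varphi(\xi)=(2\pi)^{-d}\hat f(-\xi)$, so that $\langle T,f\rangle=\langle\hat T,\varphi\rangle$ for all tempered $T$.

Proposition 9 gives $\langle u_{j,c},f\rangle=0$, that is,

$$\int_{\Theta_j}e^{ic\cdot\pi}\,h^se^{ip}\varphi\,d\xi=0\qquad\text{for all }c\in\mathbb R^N .$$

So the image under $\pi$ of the finite complex measure $\mathbf 1_{\Theta_j}h^se^{ip}\varphi\,d\xi$ has zero Fourier transform, and it vanishes.

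On $\Theta_j$, the invariant function $\hat u\,h^{-s}e^{-ip}$ is a Borel function of $\pi$. It is integrable against that measure, because $\hat u\varphi$ is integrable. Hence $\int_{\Theta_j}\hat u\varphi\,d\xi=0$. Summing over $j$ gives $\langle u,f\rangle=0$.

(b) Lebesgue measure is now invariant, and it disintegrates over $\Sigma$ into invariant measures on the orbits. So a Schwartz function has integral zero over almost every orbit exactly when every invariant Borel function of polynomial growth annihilates it.

Smooth scalar steerable kernels are such functions. If $f$ has the property, the proof of (a) therefore shows that $\varphi$ has it too. The reflection $\xi\mapsto-\xi$ commutes with $G$, so $\hat f$ has it as well. The converse follows by Fourier inversion. ∎
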